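# Gaussian Two-way Relay Channel with Private Information for the Relay and Uncertain Uplink Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the two-phase Gaussian two-way relay channel in which the relay also decodes a private message from each source. Ho, Gowda and Sun achieved an outer bound for this channel within half a bit, using a code tuned to the channel gains. We ask how much of this survives when the encoders know only that the uplink gains lie in a finite set. For every such set, $4/5$ of the outer bound is achievable within half a bit. The factor $4/5$ cannot be raised, even for two states. We then consider a three-state family with SNR parameter $P\to\infty$ and downlink SNRs of at least $P$, in which two states differ by a factor $\lambda>1$ in one gain. For algebraic $\lambda$, the gap to the outer bound tends to $\frac14\log\mathcal H(\lambda)$, where $\mathcal H$ is an explicit height, and we find the capacity region for equal exchange rates up to a vanishing error. For transcendental $\lambda$ the gap tends to infinity, and for almost every $\lambda$ it is of exact order $\sqrt{\log P}$.

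## I. Introduction

In two-way relaying, sources $\mathsf S_1,\mathsf S_2$ swap messages through a relay, usually in a multiple access channel (MAC) phase followed by a broadcast channel (BC) phase. With Gaussian links, lattice codes come within half a bit of the cut-set bound [2], [3]. Ho, Gowda and Sun [1] added a private message from each source to the relay. They derived an outer bound and achieved it within half a bit for all channel conditions, by time sharing and bit relabeling.

The code of [1] is matched to the channel, since the two lattice codewords must reach the relay with equal amplitudes. Yet one use suggested in [1] for the private messages is to update channel state information. It is therefore natural to ask whether a single code can serve several possible gains. For each of the two channels that the model combines, it can. Gaussian codes are optimal for the MAC with uncertain gains, and relay quantization [4], [5] stays within half a bit if there are no private messages.

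In this paper, we show that the combination behaves differently.

- For any finite set of uplink states, $4/5$ of the outer bound is achievable within half a bit. No larger factor is possible with any additive constant (Theorem 3).
- For a three-state family with gain ratio $\lambda>1$ and sufficiently strong downlinks, the high-SNR gap is bounded if and only if $\lambda$ is algebraic. We find its exact limit, which is at most half a bit only for $\lambda=2$ and $\lambda=3$ (Theorem 4).
- For the same family and almost every $\lambda$, the gap is of exact order $\sqrt{\log \mathrm{SNR}}$ (Theorem 5).

The converses hold for arbitrary codes and arbitrary relay processing.

A conflict between computation and communication over the MAC was shown in another form in [6]. Arithmetic effects on degrees of freedom are known for interference and compound networks [7]–[9]. Our height and our square root have their origin in sumset theory. Krachun and Petrov [10] conjectured that $|A+\lambda A|\ge(\mathcal H(\lambda)-o(1))|A|$ for finite sets $A$ and algebraic $\lambda$, and Conlon and Lim [11] proved it. For transcendental $\lambda$, the least ratio $|A+\lambda A|/|A|$ is $\exp\Theta(\sqrt{\log|A|})$ [12], [13]. These theorems count exact sums. A converse instead needs an entropy bound that tolerates noise and is linear in the block length, which we supply in Lemma 3. Its conditioning step adapts the fibring and minimization method of Gowers, Green, Manners and Tao [14], which Raghavan [15] used to control iterated sums.

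*Notations:* Logarithms are to base two, and $C(x)=\frac12\log(1+x)$. For a rate tuple $\mathbf r$, we form $(\mathbf r-g)^+$ by subtracting $g$ from each entry and taking positive parts. Entropy and differential entropy are $H$ and $h$. The letter $Z$ denotes independent standard Gaussian noise, and a prime on a random variable denotes an independent copy. Implied constants may depend on $\lambda$ and on the exponent $\tau$ defined below.

## II. System Model

Source $\mathsf S_1$ sends $W_{12}$ to $\mathsf S_2$ and $W_{1r}$ to the relay. Source $\mathsf S_2$ likewise sends $W_{21}$ and $W_{2r}$. The messages are independent and uniform, with rates $\mathbf r=(R_{12},R_{21},R_{1r},R_{2r})$.

### A. Two-Phase Protocol

Each phase has $n$ symbols, and every codeword has power at most one. The relay and the sources respectively receive

$$Y_r=\sqrt{P_1}X_1+\sqrt{P_2}X_2+Z,\qquad Y_i=\sqrt{P_{ri}}X_r+Z_i,\quad i=1,2.$$

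The *state* $(P_1,P_2)$ is fixed over the block and belongs to a finite set $\mathcal S$ of positive pairs. The source encoders know only $\mathcal S$ and, as in [1], receive no feedback. The relay and all decoders know the state, and each source uses its own messages when decoding. The capacity region $\mathcal C$ is the closure of the set of tuples for which the average error probability can be made to vanish in every state.

### B. Outer Bounds for the Capacity Region

Let $I_i=\min_{\mathcal S}C(P_i)$ and $I_{12}=\min\{I_1+I_2,\ \min_{\mathcal S}C(P_1+P_2)\}$. Applying [1, Theorem 1] to every state gives $\mathcal C\subseteq\overline{\mathcal C}$, where $\overline{\mathcal C}$ consists of the nonnegative tuples with

$$R_{12}\le C(P_{r2}),\qquad R_{21}\le C(P_{r1}),\tag{1}$$

$$R_{1r}+R_{12}\le I_1,\quad R_{2r}+R_{21}\le I_2,\quad R_{1r}+R_{2r}+\max\{R_{12},R_{21}\}\le I_{12}.\tag{2}$$

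Define the *gap*

$$G=\min\{g\ge0:(\mathbf r-g)^+\in\mathcal C\text{ for all }\mathbf r\in\overline{\mathcal C}\}.$$

It is shown in [1] that $G\le1/2$ if there is one state.

Let $P>1$ and $L=\frac12\log P$, and fix $\lambda>1$. We use the state sets

$$\mathcal S_2=\{(P,P^2),(P^2,P^2)\},\qquad \mathcal S_3=\{(P,P^4),(P^2,P^3),(\lambda^2P^2,P^3)\}.$$

For $\mathcal S_3$, put $\tilde X_1=PX_1$ and $\tilde X_2=P^{3/2}X_2$. The three possible outputs at the relay are then

$$\tilde X_1/\sqrt P+\sqrt P\tilde X_2+Z,\qquad \tilde X_1+\tilde X_2+Z,\qquad \lambda\tilde X_1+\tilde X_2+Z.\tag{3}$$

**Theorem 1.** For $\mathcal S_2$, every $\mathbf r\in\mathcal C$ satisfies
$$R_{1r}+R_{2r}+R_{12}+\tfrac12R_{21}\le C(2P^2)+\tfrac14.$$

*Proof:* See Appendix A. ∎

If $\lambda$ is algebraic, let $f(z)=a\prod_{i=1}^d(z-\lambda_i)$ be its minimal polynomial, with coprime integer coefficients, $a>0$ and $\lambda_1=\lambda$. Following [10], put

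$$\mathcal H(\lambda)=a\prod_{i=1}^d(1+|\lambda_i|).$$

Let $\mathcal P_s$ be the set of the $2^{s^2}$ polynomials of degree below $s$ with coefficients in $\{0,\dots,2^s-1\}$. For $\tau\ge2$, we say that $\lambda$ has *type $\tau$* if there is $c_0\ge1$ such that

$$|p(\lambda)-q(\lambda)|\ge2^{-c_0s^\tau}\quad\text{for all }s\ge1\text{ and all distinct }p,q\in\mathcal P_s.\tag{4}$$

Almost every $\lambda$ has type 2. This is due to Nesterenko [16], and Appendix E gives a short proof.

**Theorem 2.** For $\mathcal S_3$, let $(R_0,R_0,R_{1r},R_{2r})\in\mathcal C$, and put
$$\alpha=R_0/C(P),\qquad \Delta=C(\lambda^2P^2+P^3)-R_0-R_{1r}-R_{2r}.$$
The following hold as $P\to\infty$, uniformly over such tuples and over the downlink SNRs.

(a) If $\lambda$ is algebraic, then $\Delta\ge\frac\alpha2\log\mathcal H(\lambda)-o(1)$.

(b) If $\lambda$ is transcendental and $R_0\ge L/2$, then $\Delta\to\infty$. If in addition $\lambda$ has type $\tau$, then $\Delta=\Omega(L^{1/\tau})$.

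*Proof:* See Appendices B and C. ∎

*Remark 1.* The first state in (3) forces the codewords of $\mathsf S_1$ to be far apart. In the other two states the noise is then too weak to blur the exchange signals together. The private rate stays high only if these signals align for both gains $1$ and $\lambda$.

## III. Coding Schemes for the Two-Phase Protocol

We keep the architecture of [1]. A conventional MAC code is time shared with a second code. Exchange bits that the second code does not carry are relabeled as private bits, which the relay decodes and forwards. Since $\mathcal S$ is finite, a random code that is reliable in each state yields one code that is reliable in all states.

*Scheme 1 (Conventional MAC):* With Gaussian codes, the relay decodes in every state at all rates in the closure of
$$\bar R_1<I_1,\qquad \bar R_2<I_2,\qquad \bar R_1+\bar R_2<I_{12}.\tag{5}$$

### A. Quantization with Bit Relabeling Scheme

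*Scheme 2 (Quantization):* We follow [4], [5], with the usual covering and packing arguments [17]. For $\beta n$ symbols, the sources send exchange bits with Gaussian codes. The relay quantizes its observation with a random codebook of rate just above $I(Y_r;\hat Y)$, where $\hat Y=Y_r+Z'$. Scheme 1 occupies the remaining symbols. In the BC phase, the relay sends a random Gaussian codeword indexed by the quantization index and all relabeled bits.

Source $\mathsf S_2$ lists the quantization codewords that are jointly typical with its own codeword and some codeword of $\mathsf S_1$. We have $I(Y_r;\hat Y)-I(X_1,X_2;\hat Y)=1/2$. Counting also the relabeled bits of $\mathsf S_1$, the relay's codeword thus has at most $2^{n(R_{12}+\beta/2+\epsilon)}$ candidates with high probability. It is decoded if $R_{12}+\beta/2<C(P_{r2})$.

From $\hat Y$, source $\mathsf S_2$ then decodes up to $\beta C(P_1/2)\ge\beta(I_1-1/2)^+$ exchange bits per symbol. The same holds for $\mathsf S_1$.

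**Theorem 3.** For every finite $\mathcal S$ and all downlink SNRs,
$$\mathbf r\in\overline{\mathcal C}\ \Longrightarrow\ (\tfrac45\mathbf r-\tfrac12)^+\in\mathcal C.$$
Even for $|\mathcal S|=2$, the statement fails if $4/5$ is replaced by a larger number and $1/2$ by any constant.

*Proof:* Let $(R_{12},R_{21},R_{1r},R_{2r})\in\frac45\overline{\mathcal C}$ and $\beta=\min\{R_{12}/I_1,R_{21}/I_2\}$. We lower each exchange rate by $1/2$, or to zero, so the BC phase succeeds. Scheme 1 has to carry at most $R_{1r}+R_{12}-\beta I_1$ and $R_{2r}+R_{21}-\beta I_2$ in a fraction $1-\beta$ of the time.

The two individual constraints in (5) follow from (2). With $m=I_1+I_2-I_{12}$, the sum constraint is
$$T\triangleq R_{1r}+R_{2r}+R_{12}+R_{21}-\beta m\le I_{12}.$$
By symmetry, suppose $\beta=R_{21}/I_2$. Put $x=m/I_2$, which lies in $[0,1]$ because $I_{12}\ge\max\{I_1,I_2\}$. Then
$$\begin{aligned}T&=x(R_{1r}+R_{2r}+R_{12})+(1-x)(R_{1r}+R_{12}+R_{2r}+R_{21})\\&\le\tfrac45\left[xI_{12}+(1-x)(I_{12}+m)\right]=\tfrac45\left[I_{12}+x(1-x)I_2\right]\le I_{12}.\end{aligned}$$

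For the second claim, take $\mathcal S_2$ with $P_{r1}=P_{r2}=P$. Then $\mathbf r=(L,L,0,L)\in\overline{\mathcal C}$. If $(c\mathbf r-g)^+\in\mathcal C$, Theorem 1 gives $\frac52(cL-g)\le2L+O(1)$. Letting $P\to\infty$ gives $c\le4/5$. ∎

### B. Aligned Superposition with Bit Relabeling Scheme

We now consider $\mathcal S_3$. Suppose that, in each state, the relay reliably decodes the private messages and a function $W_0$ of $(W_{12},W_{21})$. Suppose also that either exchange message can be reliably recovered from $W_0$ and the other one. We call such rate tuples, and their limits, *MAC-achievable*.

A MAC-achievable tuple that satisfies (1) lies in $\mathcal C$. Indeed, the relay assigns an independent Gaussian codeword to each value of $W_0$, and the two sources have at most $2^{nR_{21}}$ and $2^{nR_{12}}$ candidates to test.

#### 1) Equal Exchange Rates

*Scheme 3 (Aligned Superposition):* The exchange codewords are drawn from cosets of a common linear code, in the manner of Körner and Marton [18]. As in [1], source $\mathsf S_2$ superimposes its private codeword.

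For a random vector $B$ with characteristic function $\varphi_B$, let
$$\chi(B)=\mathbb E\,e^{-\|B-B'\|^2/2}=\mathbb E|\varphi_B(Z)|^2.$$
The second form shows that $\chi(A+B)\le\chi(B)$ for independent $A,B$.

**Lemma 1.** Let $P\ge16$. Let $A,B$ be independent and finitely supported in $\mathbb R^m$, with $\mathbb E\|A\|^2<mP^2$ and $\mathbb E\|B\|^2<mP^{5/2}$. Write $\bar H=H/m$ and
$$\delta=\bar H(B)-\bar H(A),\qquad \sigma=\max_{c\in\{0,1,\lambda\}}\bar H(cA+B)-\bar H(A).$$
Suppose that
$$0<R<\tfrac1mI(A;A/\sqrt P+Z),\qquad R+\sigma+7\le-\tfrac1m\log\chi(B).\tag{6}$$
Then $(R,\,R+\delta,\,0,\,3L-R-\sigma-\epsilon_P)$ is MAC-achievable, provided its second and fourth entries are positive. Here $\epsilon_P=\log\frac{1+2P^{-1/2}}{1-P^{-1/4}}$.

*Proof:* Consider the ring generated by $\lambda$ and the coordinates of the support points of $A$ and $B$. Invert all nonzero differences between coordinates of support points of $A$, $B$, $A+B$ and $\lambda A+B$, and take the quotient by a maximal ideal. A field that is finitely generated as a ring is finite. We thus obtain a homomorphism $\pi$ to a finite field $\mathbb F$ that is injective on each of these supports.

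Let $n=mN$ and $\rho=\bar H(A)-R$. Put $\phi(x)=\mathsf M\pi(x)$, where $\mathsf M$ is a uniform random matrix over $\mathbb F$ with $\lceil n\rho/\log|\mathbb F|\rceil$ rows. Two distinct sequences over one of the supports have the same image with probability at most $2^{-n\rho}$.

Given $\mathsf M$, draw $u_A$ from the law of $\phi(A^N)$, where $A^N$ is i.i.d. Then draw $2^{n(R-2\epsilon)}$ codewords from the law of $A^N$ given $\phi(A^N)=u_A$. Do the same for $B$, with $u_B$ and $2^{n(R+\delta-2\epsilon)}$ codewords. The transmitted $A^N,B^N$ are i.i.d. sequences, independent of $\mathsf M$.

With high probability, $A^N$ has mass at most $2^{-n(\bar H(A)-\epsilon/2)}$ and $u_A$ has mass at least $2^{-n(\rho+\epsilon/2)}$. Hence, with high probability, no other message has the same codeword. The same holds for $B^N$.

Draw the private codewords $V$ uniformly from the ball of radius $\sqrt n(P^{3/2}-P^{5/4})$. Send $\tilde X_1^n=A^N$ and $\tilde X_2^n=B^N+V$. A signal that violates its power constraint is replaced by zero, which happens with vanishing probability.

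Divide the first output in (3) by $\sqrt P$. In each state the relay then sees $S+V$ plus a disturbance, where $S=cA^N+B^N$ for some $c\in\{0,1,\lambda\}$. With high probability the disturbance has norm at most $r_n=\sqrt n(1+2P^{-1/2})\le\frac32\sqrt n$.

Let $\mathcal T$ be the set of sequences $s$ that have mass at least $2^{-n(\bar H(cA+B)+\epsilon)}$ under the i.i.d. law of $S$ and satisfy $\phi(s)=\pi(c)u_A+u_B$. With high probability, $S\in\mathcal T$ and $|\mathcal T|\le2^{n(R+\sigma+2\epsilon)}$. The relay looks for $s\in\mathcal T$ and a private codeword $v$ such that $s+v$ is within $r_n$ of its observation. Two errors are possible.

- *A wrong $v$ is accepted.* Comparing volumes, this has probability at most
$$2^{n(R_{2r}+R+\sigma+2\epsilon)}\,2^{-n(3L-\epsilon_P)}+o(1).$$
- *Some other $s\in\mathcal T$ lies within $3\sqrt n$ of $S$.* The expected number of such $s$ is at most
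$$2^{n(R+\sigma+\epsilon)}\Pr(\|S-S'\|\le3\sqrt n)\le2^{n(R+\sigma+\epsilon)}e^{9n/2}\chi(B)^N.$$
This vanishes by (6), since $\frac92\log e<7$.

In the last two states we take $W_0=S$. In the first state the relay now knows $\tilde X_2^n$ and obtains $A^N/\sqrt P+Z^n$. By (6), $m\rho>H(A\mid A/\sqrt P+Z)$. So with high probability $A^N$ is the only conditionally typical sequence with image $u_A$, and we take $W_0=(A^N,B^N)$. ∎

**Lemma 2.** Let $P\to\infty$.

(a) If $\lambda$ is algebraic, then both $(L,L,0,2L-\frac12\log\mathcal H(\lambda))$ and $(L,3L,0,0)$ are within $o(1)$ of MAC-achievable tuples.

(b) If $\lambda$ has type $\tau$, then $(L,L,0,2L)$ is within $O(L^{1-1/\tau})$ of a MAC-achievable tuple.

*Proof:* See Appendix D. ∎

#### 2) Arbitrary Exchange Rates

Suppose $(L-b_1,L-b_1,0,2L-b_2)$ is MAC-achievable, with $b_1,b_2\ge0$. Use it for a fraction $\beta=\min\{R_{12},R_{21}\}/(L-b_1)$ of the time, and relabel the surplus of the longer exchange message. For the rest of the time use Scheme 1, which supports $\bar R_1\le L$ and $\bar R_1+\bar R_2\le3L$. Adding the rates shows that $\mathbf r$ is MAC-achievable whenever

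$$R_{1r}+R_{12}\le L-b_1,\qquad R_{1r}+R_{2r}+\max\{R_{12},R_{21}\}\le3L-\beta(b_1+b_2).\tag{7}$$

#### 3) Optimality

**Theorem 4.** Consider $\mathcal S_3$ with $\lambda$ algebraic, and let $P\to\infty$.

(a) The part of $\mathcal C$ with $R_{12}=R_{21}$ is within Hausdorff distance $o(1)$ of the set of nonnegative tuples that satisfy (1) and, for some $\alpha\in[0,1]$,
$$R_{12}=R_{21}=\alpha C(P),\quad R_{1r}\le(1-\alpha)C(P),\quad R_{1r}+R_{2r}\le C(P^3)-\alpha C(\mathcal H(\lambda)P).$$

(b) If $P_{r1},P_{r2}\ge P$, then $G\to\frac14\log\mathcal H(\lambda)$.

*Proof:* Let $\kappa=\frac12\log\mathcal H(\lambda)$. By Lemma 2(a), we may use (7) with $b_1=o(1)$ and $b_2=\kappa+o(1)$. Since $C(\mathcal H(\lambda)P)=C(P)+\kappa+o(1)$, comparing (7) with (2) and Theorem 2(a) proves (a).

For (b), note that $(L,L,0,2L)\in\overline{\mathcal C}$. So if $G\le L/2$, then
$$(L-G,L-G,0,2L-G)\in\mathcal C,\quad\text{and this tuple has }\Delta=2G+o(1).\tag{8}$$
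Along any sequence on which $G$ is bounded we have $\alpha\to1$. Theorem 2(a) then gives $\liminf G\ge\kappa/2$.

Conversely, fix $g>\kappa/2$ and consider $(\mathbf r-g)^+$ for $\mathbf r\in\overline{\mathcal C}$. For large $P$ it satisfies the first inequality in (7). There are three cases.

- If some private rate and some exchange rate remain positive, the left side of the second inequality has dropped by at least $2g>\kappa$. So (7) holds.
- If both exchange rates are zero, (7) holds with $\beta=0$.
- If both private rates are zero, the tuple is covered by the second point of Lemma 2(a).

Hence $G\le g$ for large $P$. ∎

*Remark 2.* The time-sharing scheme of [1] lowers the private sum rate by $\alpha C(2P_1)$. In Theorem 4(a), $\mathcal H(\lambda)$ takes the place of $2=\mathcal H(1)$. For a reduced fraction, $\mathcal H(u/v)=u+v$. For degree $d\ge2$, the AM–GM inequality and $\lambda>1$ give $\mathcal H(\lambda)>2^d\sqrt{a|f(0)|}\ge4$. The limiting gap is therefore at most half a bit exactly for $\lambda\in\{2,3\}$. For $\lambda=1.01$ it is about $1.91$ bits.

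**Theorem 5.** Consider $\mathcal S_3$ with $\lambda$ transcendental and $P_{r1},P_{r2}\ge P$. Then $G\to\infty$ as $P\to\infty$. If $\lambda$ has type $\tau$, then $G=\Omega(L^{1/\tau})$ and $G=O(L^{1-1/\tau})$. In particular,
$$G=\Theta\big(\sqrt{\log P}\big)\quad\text{for almost every }\lambda>1.$$

*Proof:* Either $G>L/2$, or Theorem 2(b) applies to (8). This gives the lower bounds. For the upper bound, use Lemma 2(b) in (7) and take $g=b_1+b_2+1$. ∎

## IV. Conclusion

The half-bit result of [1] depends on the encoders knowing the uplink gains. For arbitrary finite uncertainty, the best general guarantee is $4/5$ of the outer bound, up to an additive constant. Even where no degrees of freedom are lost, the gap can depend on the arithmetic of the gains, as our three-state family shows. We have not determined the capacity region for a general state set, nor the exact high-SNR region of $\mathcal S_3$ for unequal exchange rates.

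## Appendix

### A. Proof for Theorem 1

A *signal* is a random vector in $\mathbb R^n$ with finite second moment, together with a side information variable. Different signals are independent, side information included. In Appendices A–C, every entropy and mutual information is divided by $n$ and conditioned on the side information of the signals in it.

Let
$$F_A(t)=I(A;A+2^tZ).$$
This function is nonincreasing, while $F_A(t)+t=h(A+2^tZ)-h(Z)$ is nondecreasing. Also, $F_{cA}(t)=F_A(t-\log|c|)$.

The difference $F_{A+B}(t)-F_B(t)=I(A;A+B+2^tZ)$ is nonnegative and nonincreasing in $t$. Since $F_{A+B}\ge F_A$ as well, we get
$$F_{A+B}(t)\ge F_B(t)-F_B(t')+F_A(t'),\qquad t'\ge t.\tag{9}$$

Let $A$ and $B$ be multiples of $X_1^n$ and $X_2^n$, with side information $W_{1r}$ and $W_{2r}$. Consider a state in which $Y_r^n=c_1A+c_2B+Z$. Then, with $\epsilon_n\to0$,
$$\begin{gathered}R_{12}\le F_{c_1A}(0)+\epsilon_n,\qquad R_{21}\le F_{c_2B}(0)+\epsilon_n,\\ R_{1r}+R_{2r}+F_{c_1A+c_2B}(0)\le C(P_1+P_2)+\epsilon_n.\end{gathered}\tag{10}$$
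The first two bounds are Fano's inequality after $Y_r^n$ and the other three messages are given to the decoder. For the third, apply the chain rule to the information that $Y_r^n$ carries about all four messages, taking the private messages first, and use Fano's inequality at the relay.

For $\mathcal S_2$, take $A=PX_1^n$ and $B=PX_2^n$. By (9),
$$\begin{aligned}F_{A+B}(0)&\ge F_B(0)-F_B(L)+F_A(L),\\ F_{A/\sqrt P+B}(0)&\ge F_A(L)-F_A(2L)+F_B(L).\end{aligned}$$
The power constraint gives $F_A(2L)\le1/2$. Adding the two lines and using (10), we obtain
$$2\big(C(2P^2)-R_{1r}-R_{2r}\big)\ge2R_{12}+R_{21}-\tfrac12.\qquad∎$$

### B. An Entropy Inequality

For a pair $\mathbf x=(X,Y)$ of signals with finite differential entropies, define
$$E(\mathbf x)=h(X)+h(Y),\qquad D(\mathbf x)=h(X+Y)+h(\lambda X+Y)-E(\mathbf x),$$
$$\Xi(X)=2F_X(L)-F_X(0)-F_X(2L).$$
For a polynomial $p=\sum_jp_jz^j$ of degree at most $k/2$, let $\|p\|_k^2=\sum_jp_j^2\big/\binom k{2j}$.

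**Lemma 3.** Let $k\ge1$ be an integer and $\eta>0$. Let $p,q\in\mathbb Z[z]$ have degree at most $k/2$, with $\|p\|_k,\|q\|_k\le1$ and $0<|p(\lambda)|<|q(\lambda)|$. Put $\ell=\log|q(\lambda)/p(\lambda)|$. Then, for every $n$,
$$\log|q(\lambda)|+\frac\ell L\Big(\Xi(X)-\ell-\frac{2D(\mathbf x)}\eta\Big)\le\Big(\frac k2+20\Big)e^{4\eta k}D(\mathbf x).$$

*Proof:* We begin with some standard sum inequalities; see [19]. Let $J(A,B)=h(A+B)-h(B)=I(A;A+B)$, with the two arguments taken independent. It is unchanged if both arguments are scaled by the same nonzero number. Moreover,
$$J(A,B_1+B_2)\le J(A,B_1),\qquad J(A_1+A_2,B)\le J(A_1,B)+J(A_2,B),\tag{11}$$
$$J((c_1+c_2)A,B_1+B_2)\le J(c_1A,B_1)+J(c_2A,B_2).\tag{12}$$
The first inequality in (11) is data processing, and it implies the second. Inequality (12) holds because $c_1A+B_1$ and $c_2A+B_2$ are independent given $A$.

We also have $h(X\pm X')\le2h(X+Y)-h(Y)$. For the plus sign, apply (11) to $h(X+X'+Y)$. For the minus sign, use
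$$I(X;X-X')\le I(X;X+Y,X'+Y)\le2h(X+Y)-h(Y)-h(X').$$

Since $\lambda>1$, both $h(X+Y)$ and $h(\lambda X+Y)$ are at least $\max\{h(X),h(Y)\}\ge E/2$. Hence $D\ge0$ and $h(X+Y)\le E/2+D$. It follows that
$$|h(X)-E/2|\le D,\qquad h(X\pm X')\le h(X)+2D,\tag{13}$$
and likewise for $Y$.

*Step 1: Conditioning.* A *refinement* of a pair enlarges the side information of each signal, keeping the signals independent and their entropies finite. Let $\Psi=D-\eta E$ and fix $\epsilon>0$. Call a pair *stable* if no refinement lowers $\Psi$ by more than $\epsilon$.

Refinement cannot increase $E$, so $\Psi$ is bounded below on the refinements of $\mathbf x$. Hence there is a stable refinement $\mathbf x_0=(X_0,Y_0)$ with $\Psi(\mathbf x_0)\le\Psi(\mathbf x)$. It satisfies
$$D(\mathbf x_0)\le D(\mathbf x),\qquad h(X)-h(X_0)\le D(\mathbf x)/\eta.$$
By data processing, $0\le F_X-F_{X_0}\le h(X)-h(X_0)$. Therefore
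$$\Xi(X_0)\ge\Xi(X)-2D(\mathbf x)/\eta.\tag{14}$$

We claim that, for a stable pair $\mathbf u=(U,V)$ and any pair $\mathbf a=(A,B)$,
$$\Psi(\mathbf u+\mathbf a)\le\Psi(\mathbf a)+\epsilon.\tag{15}$$
Refine $\mathbf u$ to $\mathbf u^-$ by revealing $U+A$ and $V+B$, along with the side information of $A$ and $B$. The chain rule gives
$$E(\mathbf u^-)=E(\mathbf u)+E(\mathbf a)-E(\mathbf u+\mathbf a).$$
For $c\in\{1,\lambda\}$, conditioning only on $c(U+A)+V+B$ gives
$$h(cU+V\mid U+A,V+B)\le h(cU+V)+h(cA+B)-h(c(U+A)+V+B).$$
Thus $\Psi(\mathbf u^-)+\Psi(\mathbf u+\mathbf a)\le\Psi(\mathbf u)+\Psi(\mathbf a)$, and stability yields (15).

*Step 2: Two sequences of sums.* Let $\mathsf T(X,Y)=(Y,\lambda X)$. This map preserves $D$ and adds $\log\lambda$ to $E$, so it preserves stability. Define
$$\mathbf s_0=\mathbf x_0,\qquad \mathbf s_{i+1}=\mathbf s_i+\mathbf s_i',\qquad \mathbf x_{i+1}=\mathbf x_i+\mathsf T\mathbf x_i'.$$
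By (13) and by the definition of $D$, respectively,
$$E(\mathbf s_{i+1})\le E(\mathbf s_i)+4D(\mathbf s_i),\qquad E(\mathbf x_{i+1})=E(\mathbf x_i)+D(\mathbf x_i).\tag{16}$$

Write $D_i,E_i$ for the values along either sequence. Its $i$th term is $\mathbf x_0$ plus $2^i-1$ independent stable pairs. So (15) gives, for $i\le k$,
$$D_i\le\psi_i\triangleq D(\mathbf x)+2^k\epsilon+\eta(E_i-E_0).$$
By (16), $\psi_{i+1}\le(1+4\eta)\psi_i$. Hence
$$D(\mathbf s_i),\,D(\mathbf x_i)\le K\triangleq e^{4\eta k}\big(D(\mathbf x)+2^k\epsilon\big),\qquad 0\le i\le k.\tag{17}$$

Let $X_k$ be the first signal of $\mathbf x_k$, and put $Q=X_k-X_k'$. By (13), (16) and (17),
$$h(Q)\le E(\mathbf x_k)/2+3K\le h(X_0)+(k/2+4)K.\tag{18}$$

*Step 3: Polynomial multiples.* Let $S_m$ be the sum of $m$ independent copies of $X_0$. For $1\le m\le2^k$, choose $i$ with $2^{i+1}\le m+1<2^{i+2}$. Since $J(X_0,S_j)=h(S_{j+1})-h(S_j)$ is nonincreasing in $j$, (13) and (17) give
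$$2^iJ(X_0,S_m)\le h(S_{2^{i+1}})-h(S_{2^i})\le2K.$$
Thus $J(X_0,S_m)\le8K/(m+1)$. For an integer $1\le\nu\le m$, (11) and (12) now give
$$J(\nu X_0,S_m)\le\nu J(X_0,S_{\lfloor m/\nu\rfloor})\le8K\nu^2/m.\tag{19}$$

The map $\mathsf T^2$ is multiplication by $\lambda$. So $X_k$ has $m_j=\binom k{2j}$ independent copies of $\lambda^jX_0$ among its summands. Hence $Q$ contains independent copies of $\lambda^jS_{m_j}$ and $-\lambda^jS_{m_j}$ for every $j$. Choose the sign of $p_j$ for each $j$, and note that $|p_j|\le m_j\le2^k$. By (11), (12) and (19),
$$J(p(\lambda)X_0,Q)\le\sum_jJ(|p_j|X_0,S_{m_j})\le8K\|p\|_k^2\le8K.$$
The same holds for $q$. Therefore
$$h(q(\lambda)X_0+p(\lambda)X_0')\le h(Q+q(\lambda)X_0+p(\lambda)X_0')\le h(Q)+16K.$$
Put $\gamma=p(\lambda)/q(\lambda)$. The left side equals $\log|q(\lambda)|+h(X_0)+J(\gamma X_0,X_0)$. By (18),
$$\log|q(\lambda)|+J(\gamma X_0,X_0)\le(k/2+20)K.\tag{20}$$

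*Step 4: A lower bound from the noise levels.* Write $F=F_{X_0}$ and $w(t)=F(t)-F(t+L)$. Since $|\gamma|=2^{-\ell}$, data processing and (9) give, for every $t$,
$$\begin{aligned}J(\gamma X_0,X_0)&\ge F_{X_0+\gamma X_0'}(t)-F(t)\\&\ge F(t+\ell)-F(t+\ell+L)+F(t+L)-F(t)=w(t+\ell)-w(t).\end{aligned}$$
The function $w$ is 1-Lipschitz, and $w(L)-w(0)=\Xi(X_0)$. Summing over $t=j\ell$ for $0\le j<\lfloor L/\ell\rfloor$ gives
$$(L/\ell)\,J(\gamma X_0,X_0)\ge\Xi(X_0)-\ell.$$
Combine this with (14) and (20), and let $\epsilon\to0$. ∎

### C. Proof for Theorem 2

Take $A=\tilde X_1^n$ and $B=\tilde X_2^n$. We omit terms that vanish as $n\to\infty$. By (3) and (10),
$$F_A(L)\ge R_0,\qquad F_B(0)\ge R_0,\qquad F_{cA+B}(0)\le R_0+\Delta\quad(c=1,\lambda).$$
In particular, $\Delta\ge0$.

Let $X=A+Z/\sqrt\lambda$ and $Y=B+Z'$. Since each $F$ is nonincreasing,
$$h(X)\ge R_0+h(Z)-\tfrac12\log\lambda,\qquad h(Y)\ge R_0+h(Z),$$
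$$h(cX+Y)\le R_0+\Delta+h(Z)+\tfrac12\log(1+c^2/\lambda).$$
Hence $D(X,Y)\le\bar D\triangleq2\Delta+\log(1+\lambda)$.

Moreover, $F_X(L)\ge R_0$ and $F_X(0)\le F_A(0)+\frac12\le R_0+\Delta+\frac12$, while the power constraint gives $F_X(2L)\le1$. So $\Xi(X)\ge R_0-\Delta-2$. For all admissible $k,\eta,p,q$, Lemma 3 yields
$$\log|q(\lambda)|+\frac\ell L\Big(R_0-\Delta-2-\ell-\frac{2\bar D}\eta\Big)\le\Big(\frac k2+20\Big)e^{4\eta k}\bar D.\tag{21}$$

*Proof of (b).* The values of $\mathcal P_s$ at $\lambda$ lie in $[0,s(2\lambda)^s]$. For large $s$, some difference $p_*$ of two members of $\mathcal P_s$ therefore has $0<|p_*(\lambda)|\le2^{-s^2/2}$. Take
$$k=10s,\qquad \eta=1/k,\qquad q=z^{2s},\qquad p=z^{2s}p_*.$$
For $2s\le j<3s$ we have $\binom k{2j}\ge16^s$, so both norms are at most one. Also, $\ell\ge s^2/2$.

Suppose $\ell\le L/8$. If $\Delta+2+20s\bar D>L/8$, then $23s\bar D>s^2/2$, because $\bar D\ge\max\{1,\Delta\}$. Otherwise (21) gives $s^2/8\le\ell/4\le25se^4\bar D$. In both cases,
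$$\bar D\ge s/(200e^4).$$
For each fixed large $s$, the condition $\ell\le L/8$ holds for large $P$. Hence $\Delta\to\infty$. If $\lambda$ has type $\tau$, then $\ell\le c_0s^\tau$, and we may take $s=\lfloor(L/(8c_0))^{1/\tau}\rfloor$.

*Proof of (a).* Embed $\mathbb Q(\lambda)$ by its conjugates in the $d$-dimensional real space
$$\mathbb K=\{(g(\lambda_1),\dots,g(\lambda_d)):g\in\mathbb R[z]\}.$$
For $m\ge d-1$, the group $\Gamma_m=\mathbb Z+\mathbb Z\lambda+\dots+\mathbb Z\lambda^m$ is a lattice in $\mathbb K$. By Gauss's lemma, $[\Gamma_{m+1}:\Gamma_m]=a$. So $\lambda\Gamma_m$ has covolume $O(a^{-m})$.

Let $k=2m+4$ be large. Put $\mu_i=\max_j\binom k{2j}^{1/2}|\lambda_i|^j$, and let $j_i$ be the least maximizer. By the binomial theorem and the unimodality of its terms,
$$\mu_i^2\ge\frac{(1+|\lambda_i|)^k}{2k},\qquad 2j_i=\frac{k|\lambda_i|}{1+|\lambda_i|}+O(1).$$
Minkowski's convex body theorem gives a nonzero $\xi\in\lambda\Gamma_m$ with
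$$|\xi_i|\le\mu_i/k\quad(i\ge2),\qquad 0<|\xi_1|=O\Big(a^{-m}\prod_{i\ge2}\frac k{\mu_i}\Big).$$
In particular, $|\xi_1|\le\mu_1/k$ as well.

We now represent $\xi$ by an integer polynomial of small norm. Let $\Lambda_i$ be the Lagrange polynomials for the nodes $\lambda_1,\dots,\lambda_d$, and put
$$\tilde p(z)=\sum_i\xi_i\,(z/\lambda_i)^{j_i}\Lambda_i(z).$$
This polynomial is real, uses only the powers $1,\dots,m+1$, and has $\tilde p(\lambda_i)=\xi_i$. For $j_i\le j<j_i+d$, the coefficients $\binom k{2j}$ and $\binom k{2j_i}$ are within a constant factor. Hence $\|\tilde p\|_k=O(1/k)$.

Write $\xi=\hat p(\lambda)$, where $\hat p$ is an integer polynomial in the same powers. Then $\hat p-\tilde p=fg$ for a real polynomial $g$ in the powers $1,\dots,m+1-d$. Round the coefficients of $g$ to obtain $\hat g$, and put
$$p=\hat p-f\hat g=\tilde p+f(g-\hat g).$$
Then $p\in\mathbb Z[z]$ and $p(\lambda)=\xi_1$. The last term has bounded coefficients, in positions where $\binom k{2j}\ge\binom k2$. Its squared norm is thus $O(1/k)$, and so $\|p\|_k\le1$ for large $k$.

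Take $q=\big\lfloor\binom k{2j_1}^{1/2}\big\rfloor z^{j_1}$, so that $\|q\|_k\le1$ and $q(\lambda)\ge\mu_1/2$. Then
$$\log q(\lambda)\ge\tfrac k2\log(1+\lambda)-O(\log k),\qquad \ell\ge\tfrac k2\log\mathcal H(\lambda)-O(\log k).$$
Since $\alpha\le1$, we may assume $\Delta\le\frac12\log\mathcal H(\lambda)$. Put $\eta=k^{-2}$ in (21), divide by $k/2$, and use $R_0/L\ge\alpha$. This gives
$$\alpha\log\mathcal H(\lambda)\le2\Delta+O\Big(\frac{\log k}k\Big)+O_k\Big(\frac1L\Big).$$
Let $P\to\infty$ and then $k\to\infty$. ∎

### D. Proof for Lemma 2

*Proof of (a).* Normalize volume on $\mathbb K$ so that $\Gamma_{d-1}$ has covolume one. Then $\Gamma_d$ has covolume $1/a$.

Let $G_1,G_2$ be independent centered Gaussian vectors in $\mathbb K$. Their coordinates are independent apart from complex conjugation, and complex coordinates are circularly symmetric. In coordinate $i$, their variances per real dimension are $1$ and $|\lambda_i|$, respectively. Multiplication by $\lambda$ acts on coordinate $i$ as $\lambda_i$, so
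$$h(G_1+G_2)+h(\lambda G_1+G_2)-h(G_1)-h(G_2)=\sum_i\log(1+|\lambda_i|).$$

Fix $P$ and let $N\to\infty$. Condition $G_j$ on $\|G_j\|\le N$, and round $NG_j$ to a point $T_j\in\Gamma_{d-1}$. Then $H(T_j)\ge h(NG_j)-o(1)$, where $h$ refers to the unconditioned Gaussian law.

The sums $T_1+T_2$ and $\lambda T_1+T_2$ lie in $\Gamma_{d-1}$ and $\Gamma_d$. To bound their entropies, add a uniform point of a fundamental cell and apply the Gaussian maximum entropy bound. This gives
$$H(T_1+T_2)+H(\lambda T_1+T_2)-H(T_1)-H(T_2)\le\log\mathcal H(\lambda)+o(1).$$

Now regard $T_j\in\mathbb Q(\lambda)$ as a real number. In Lemma 1, take $m=2$ and
$$A=\frac{P-1}N\big(T_1,\ T_2'/\sqrt\lambda\big),\qquad B=\frac{P-1}N\big(T_2,\ \sqrt\lambda\,T_1'\big).$$
Both $A+B$ and $\lambda A+B$ have entropy $H(T_1+T_2)+H(\lambda T_1+T_2)$. So $\delta=0$ and $\sigma\le\frac12\log\mathcal H(\lambda)+o(1)$.

The vectors $A,B$ converge weakly, and in second moments, to white Gaussian vectors with variances $(P-1)^2$ and $\lambda(P-1)^2$. By lower semicontinuity of mutual information,
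$$\liminf_N\tfrac12I(A;A/\sqrt P+Z)\ge C\big((P-1)^2/P\big).$$
Also, $\chi(B)\to(1+2\lambda(P-1)^2)^{-1}$. For large $P$, and then large $N$, the hypotheses of Lemma 1 hold with $R=L-o(1)$. This gives the first tuple.

For the second tuple, let $M=\log P$ and round $MNG_1'$, truncated as before, to $T_3\in\Gamma_d$. Take $m=1$, $A=(P-1)T_1/N$ and $B=(P-1)T_3/N$. All three sums $cT_1+T_3$ lie in $\Gamma_d$, so the same entropy estimates give
$$\delta=d\log M+\log a+o(1),\qquad \sigma\le\delta+O(M^{-2})+o(1).$$
The hypotheses of Lemma 1 hold as before, and it yields $(L,L+\delta,0,2L-\delta)$ up to $o(1)$. Filling the private message with bits of $W_{21}$ gives $(L,3L,0,0)$ up to $o(1)$.

*Proof of (b).* We use progressions in the powers of $\lambda$, as in [8], [12]. Let
$$s=\lceil(2L)^{1/\tau}\rceil,\qquad \nu=\lceil c_02^\tau s^{\tau-2}\rceil+1,\qquad T=\frac P{5\nu s(2\lambda)^s}=2^{2L-O(s)}.$$
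Let $g_1,\dots,g_\nu$ be independent and uniform on $\mathcal P_s$. For $\theta\in\mathbb R^\nu$, put $A=T\sum_i\theta_ig_i(\lambda)$ and $B=A'$.

Let $U$ be the vector with entries $g_i(\lambda)-g_i'(\lambda)$, and let $\epsilon_j=2^{-c_0j^\tau-1}$ for $1\le j\le s$. Condition on everything except the lowest $j$ bits of the lowest $j$ coefficients of each $g_i$. Then (4) gives $\Pr(\|U\|<\epsilon_j)\le2^{-\nu j^2}$. For standard Gaussian $\theta$, it follows that
$$\mathbb E_\theta\,\chi(A)=\mathbb E(1+T^2\|U\|^2)^{-1/2}\le2^{-\nu s^2}+\frac1T\sum_{j=0}^{s-1}\frac{2^{-\nu j^2}}{\epsilon_{j+1}}=O(1/T).$$
Here we used $\nu s^2\ge2L$, and $c_0(j+1)^\tau\le(\nu-1)j^2$ for $1\le j\le s$.

By Markov's inequality, we can fix $\theta$ with $\chi(A)=O(1/T)$ and $\sum_i|\theta_i|\le4\nu$. We may also take its entries linearly independent over $\mathbb Q(\lambda)$, as this holds almost surely. Then $|A|<P$ and $H(A)=\nu s^2$. Each sum $cA+B$ takes at most $2^{\nu(s+1)^2}$ values. So $\delta=0$ and $\sigma\le3\nu s=O(L^{1-1/\tau})$.

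Finally, differential entropy dominates Rényi entropy of order two. Hence
$$h(A+\sqrt PZ)\ge h(A+Z/\sqrt2)\ge\tfrac12\log(2\pi)-\log\chi(A),$$
and so $I(A;A/\sqrt P+Z)\ge L-O(s)$. Lemma 1 applies for large $P$ with $R=L-O(s)$. Since $\tau\ge2$, we have $s=O(L^{1-1/\tau})$, which completes the proof. ∎

### E. Proof that Almost Every $\lambda$ Has Type 2

For nonzero $f\in\mathbb Z[z]$, let $M(f)$ be its Mahler measure and put $\omega(f)=\deg f+\log M(f)$. This quantity is additive over products, and $\|f\|_1\le2^{\omega(f)}$.

The polynomials with $\omega(f)\le j$ have at most $2^{7j^2}$ roots in total. By the Borel–Cantelli lemma, almost every $\lambda$ satisfies $|\lambda-\xi|\ge2^{-O(\omega(f)^2)}$ for every nonzero $f$ and every root $\xi$ of $f$.

Let $f$ be irreducible of degree $d\ge1$, and let $\xi$ be its root nearest to $\lambda$. Then $|f(\lambda)|\ge2^{1-d}|f'(\xi)||\lambda-\xi|$. The resultant of $f$ and its derivative $f'$ is a nonzero integer, so $|f'(\xi)|\ge(\|f'\|_1M(f))^{1-d}$. Thus $|f(\lambda)|\ge2^{-O(\omega(f)^2)}$.

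Multiplying over irreducible factors extends this bound to every nonzero $f$. A nonzero difference of two members of $\mathcal P_s$ has $\omega\le3s$, which gives (4) with $\tau=2$. ∎
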